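# The cost of reoptimization for quadratic allocation over laminar and network constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a separable convex quadratic allocation problem can be re-solved exactly when its data change one item at a time and its constraint structure stays fixed. Consider $n$ continuous variables under any laminar family of two-sided constraints, where costs, bounds and per-unit charges on sets may change. We determine the time per operation within a factor $O(\log^7 n)$: it is given by a combinatorial index $h^+\le\sqrt n$ of the family. The lower bound is unconditional in the real arithmetic model and allows unlimited preprocessing. If the charges stay fixed, the upper bound holds with an index $h\le h^+$ that equals 1 for nested constraints. When $h=n^{\Omega(1)}$, this is nearly optimal on a word RAM under the online matrix–vector conjecture. For strictly convex allocation in an $N$-node network of treewidth $k$ we obtain $2^{O(k)}\sqrt N\log^5N$ time per operation. With integer variables, even one budget constraint forces $\Omega(n)$ real arithmetic operations to report the optimal value after a change of the budget.

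*Keywords:* Quadratic programming; Resource allocation; Laminar constraints; Dynamic algorithms; Lower bounds

## 1. Introduction

Allocation problems are often solved many times over, with one price or capacity changed between solutions. Such a change can move every coordinate of the optimum, but the user may need only the new optimal value or the new share of one activity. This paper asks how much work that requires.

Hochbaum and Hong [13] arranged the standard cases of quadratic optimization over submodular constraints in a hierarchy: *(SRA)*, *(GUB)*, *(Nested)*, *(Tree)* and *(Network)*. They sought running times independent of the numerical data. They obtained linear time for the first two classes, $O(n\log n)$ for the next two, and the time of one preflow computation for the last. Two-sided nested constraints are treated in [18, 21], and the dual problem on trees in [14]. The questions of strong polynomiality raised in [13] were settled by Végh [20] for flows and by Cui, Li and Miao [3] for combinatorial matrices.

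Less is known about changing data. For *(SRA)* a search tree of breakpoints suffices. One-sided *(Nested)* without bounds on the variables is a planar convex hull problem, and hulls can be maintained [17]. A maximum weight base of a laminar matroid can be maintained in logarithmic time [10], but there an update exchanges at most one element. Approximate solutions of monotone dynamic programs are maintained in [11]. We know of no earlier exact sublinear bound under arbitrary updates for quadratic *(GUB)*, *(Tree)*, or *(Nested)* with bounded variables.

Our aim is to find the cost of reoptimization for each laminar family separately. We distinguish *local* updates, which change the cost of one variable or the bounds of one set, from *tariff* updates, which change a per-unit charge on one set. Holding costs in a storage problem are tariffs. Two indices of the family govern the answer:

- $h$ is the largest $t$ such that the family has $t$ disjoint sets, each with more than $t$ elements.
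- $h^+$ is the largest $t$ such that one can choose $t$ sets, each with more than $t$ elements lying in no smaller chosen set.

The main results, in time per operation, are as follows.

| Problem and updates | Upper bound | Lower bound |
|---|---|---|
| *(Tree)*, local and tariff | $O(h^+\log^7n)$ | $\Omega(h^+)$, unconditional |
| *(Tree)*, local | $O(h\log^7n)$ | no $O(h^{1-\varepsilon})$ if $h=n^{\Omega(1)}$, under OMv |
| *(Nested)*, local | $O(\log^5n)$ | |
| *(Network)*, strictly convex, treewidth $k$ | $2^{O(k)}\sqrt N\log^5N$ | no $O(N^{1/2-\varepsilon})$ for $k=1$, under OMv; no $O(N^{1-\varepsilon})$ for all $k=O(\log N)$, under OV |
| Integer *(SRA)*, optimal value | $O(n)$, solving afresh [13] | $\Omega(n)$, unconditional |

The upper bounds are deterministic and worst-case. They count arithmetic operations and comparisons, as is usual for strongly polynomial algorithms. The unconditional lower bounds hold in the same model and use irrational data. The other lower bounds use small integers and concern a word RAM with polynomial preprocessing. OMv and OV denote the online matrix–vector and orthogonal vectors conjectures.

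Reoptimization thus separates problems whose static complexities almost coincide. Under local updates and OMv, *(GUB)* is polynomially harder than *(Nested)*. Tariffs make no difference to the static problem, yet they raise the cost for a full chain to about $\sqrt n$. Integrality is free for static *(SRA)*, yet it raises the cost of reoptimization from logarithmic to linear.

Several tools are borrowed. We summarize a subtree by its response to a price, as in [13], using the clipping recursion of [14]. Storing a function through references to two halves follows the treatment of hulls and hourglasses in [8, 17]. We use heavy paths [19], parametric search [15], and an $h$-index as a dynamic parameter [5]. The unconditional bounds rest on the transcendence degree method [23]; see [6, 16] for related bounds on algebraic data structures.

Section 2 gives the formulations and two preliminary lemmas. Sections 3, 4 and 5 treat *(Nested)*, *(Tree)* and *(Network)*. Section 6 proves the lower bounds.

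## 2. Formulations and preliminaries

### 2.1. Formulations

Let $E=\{1,\dots,n\}$ with $n\ge3$. Write $x(S)=\sum_{j\in S}x_j$, $t^+=\max\{t,0\}$ and $[t]_l^p=\min\{\max\{t,l\},p\}$.

(1) Let $\mathcal F$ be a laminar family containing $E$ and all singletons. The *children* of a set are its maximal proper subsets in $\mathcal F$. The tree problem is

$$
\begin{aligned}
(\textit{Tree})\qquad \min\quad&\sum_{j\in E}\bigl(a_jx_j+\tfrac12b_jx_j^2\bigr)+\sum_{S\in\mathcal F}e_S\,x(S)\\
&l_S\le x(S)\le p_S,\quad S\in\mathcal F.
\end{aligned}
$$

Here $b_j\ge0$, and the bounds $l_S\le p_S$ are finite. The problem is *(SRA)* if $E$ is the only non-singleton. It is *(GUB)* if the other non-singletons are disjoint, and *(Nested)* if they form a chain.

A *local update* replaces one pair $(a_j,b_j)$ or $(l_S,p_S)$. A *tariff update* replaces one $e_S$.

(2) In *(Network)* we are given a digraph on $N$ nodes without parallel arcs, with a source $s$, a set $T$ of sinks and finite capacities $c_{uv}\ge0$. We minimize $\sum_{j\in T}(a_jx_j+\frac12b_jx_j^2)$ over flows from $s$, where $x_j\in[0,u_j]$ is the net inflow at $j$. For this problem we assume $b_j>0$. A bound on the supply is modeled by an arc. An update changes one capacity or the data of one sink.

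There are two queries. **Value** returns the optimal value, or $+\infty$ for an infeasible instance. For a feasible instance, **Variable**$(j)$ returns the interval of optimal values of $x_j$. This is a single point when $b_j>0$.

In the *arithmetic model* a memory cell holds a real number. An instruction performs an arithmetic operation, a comparison or a memory access, and program constants are rational. Our lower bounds also allow the floor operation and random bits.

An algorithm has preprocessing time $P$ and *amortized* times $t_u,t_q$ if $i$ updates and $i'$ queries take at most $P+it_u+i't_q$ in all.

For an integer $\tau\ge1$, let $\ell(\tau)$ be the largest number of disjoint sets in $\mathcal F$ with more than $\tau$ elements each. Given a subfamily, call an element *private* to the smallest member containing it. Let $\ell^+(\tau)$ be the largest size of a subfamily whose members each have more than $\tau$ private elements. Then $\ell(\tau)\le\ell^+(\tau)\le n/(\tau+1)$, and

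$$h=\max\{\tau:\ell(\tau)\ge\tau\},\qquad h^+=\max\{\tau:\ell^+(\tau)\ge\tau\}.$$

### 2.2. Responses to a price

Until Subsection 4.2 the tariffs are absorbed into the $a_j$. For $S\in\mathcal F$ put

$$\varphi_S(\lambda)=\min\Bigl\{\sum_{j\in S}\bigl(a_jx_j+\tfrac12b_jx_j^2\bigr)-\lambda x(S)\Bigr\},$$

subject to the constraints of $S$ and its subsets. The optimal value is $\varphi_E(0)$.

The *response* of a variable is $D_j(\lambda)=[(\lambda-a_j)/b_j]_{l_j}^{p_j}$. If $b_j=0$, it is $l_j$ for $\lambda<a_j$ and $p_j$ otherwise. For a set $S$ with children $C$ define

$$T_S=\sum_CD_C,\qquad D_S=[T_S]_{l_S}^{p_S}.$$

Responses are nondecreasing, right-continuous, piecewise affine, and constant near $\pm\infty$. Clipping a monotone function adds at most two breakpoints, so $D_S$ has at most $4|S|$.

**Lemma 2.1.** *For every non-singleton $S$, in $\mathbb R\cup\{+\infty\}$,*

$$\varphi_S(\lambda)=\sum_C\varphi_C(\lambda)+\int_\lambda^\infty(l_S-T_S)^++\int_{-\infty}^\lambda(T_S-p_S)^+.\tag{2.1}$$

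*For every $S\in\mathcal F$ with $\varphi_S$ finite, $\varphi_S(\mu)-\varphi_S(\lambda)=-\int_\lambda^\mu D_S$.*

**Proof.** The second claim is immediate for singletons. We proceed by induction. If the problem of some child is infeasible, both sides of (2.1) are infinite. Otherwise put $\psi=\sum_C\varphi_C$, and dualize the equation $x(S)=\xi$ with $\xi\in[l_S,p_S]$. The remaining domain is compact and convex, so the minimax theorem gives

$$\varphi_S(\lambda)=\sup_\mu\bigl\{\psi(\mu)+\min\{(\mu-\lambda)l_S,\ (\mu-\lambda)p_S\}\bigr\}.$$

The expression in braces equals $\psi(\lambda)+\int_\lambda^\mu(l_S-T_S)$ for $\mu\ge\lambda$, and $\psi(\lambda)+\int_\mu^\lambda(T_S-p_S)$ for $\mu\le\lambda$. Since $T_S$ is nondecreasing, the suprema of these two integrals are the integrals in (2.1), and at most one of them is positive. This proves (2.1).

When (2.1) is finite, its right derivative is $-T_S-(l_S-T_S)^++(T_S-p_S)^+=-D_S$. □

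### 2.3. Locating a threshold

The *thresholds* of a nondecreasing function $g$ are $\inf\{\lambda:g(\lambda)\ge0\}$ and $\inf\{\lambda:g(\lambda)>0\}$. They may be infinite. The next lemma is a form of Megiddo's parametric search [15].

**Lemma 2.2.** *Suppose a routine evaluates $g(\lambda)$ in time $t\ge2$, branches only on signs of affine functions of $\lambda$, and computes an affine function of $\lambda$ along each branch. Suppose its tests fall into $\rho\ge1$ rounds, where the tests of each round are determined by the outcomes of earlier rounds. Then either threshold can be found in time $O(\rho\,t\log t)$.*

**Proof.** Maintain an open interval whose closure contains the threshold and on which all tests of the completed rounds have constant outcomes. Sort the zeros of the tests of the next round. A binary search among them, using $O(\log t)$ evaluations of $g$, shrinks the interval until it contains none. After the last round $g$ is a known affine function on the interval, and the threshold can be read off. □

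## 3. A polylogarithmic algorithm for *(Nested)*

### 3.1. Sequences of stages

A *stage* is a triple $(w,l,p)$ of right-continuous piecewise affine functions of $\lambda$, constant near $\pm\infty$, such that $l\le p$ and the functions $l,p,w-l,w-p$ are nondecreasing. At a fixed price it maps an input $t$ to $[t+w]_l^p$. In doing so it *raises* the sum $t+w$ by $(l-t-w)^+$ and *lowers* it by $(t+w-p)^+$.

Pass an input $t$ through a sequence $I$ of stages. Let $\operatorname{out}(t)$ be the output, and let $\operatorname{up}(t)$ and $\operatorname{down}(t)$ be the total amounts raised and lowered. We describe these by seven functions of $\lambda$. For one stage put

$$W=w,\quad L=l,\quad U=p,\quad A=l-w,\quad B=p-w,\quad c^+=c^-=0.$$

If $I$ consists of $I_1$ followed by $I_2$, put $W=W_1+W_2$ and

$$
\begin{aligned}
L&=[L_1+W_2]_{L_2}^{U_2},& U&=[U_1+W_2]_{L_2}^{U_2},\\
A&=[A_2-W_1]_{A_1}^{B_1},& B&=[B_2-W_1]_{A_1}^{B_1},\\
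c^+&=c_1^++c_2^++(A_2-U_1)^+,\quad& c^-&=c_1^-+c_2^-+(L_1-B_2)^+.
\end{aligned}\tag{3.1}
$$

**Lemma 3.1.** *At every price,*

$$\operatorname{out}(t)=[t+W]_L^U,\qquad \operatorname{up}(t)=c^++(A-t)^+,\qquad \operatorname{down}(t)=c^-+(t-B)^+.$$

*Moreover $L-A=W+c^+-c^-$, and either $(L,U)=(A+W,B+W)$, or $L=U$ and $A=B$.*

**Proof.** The three formulas imply the last sentence. Indeed, they give

$$[t+W]_L^U=t+W+\operatorname{up}(t)-\operatorname{down}(t)=[t]_A^B+W+c^+-c^-.$$

Now let $t\to-\infty$, and compare the intervals on which the two sides increase.

The formulas are clear for one stage. Assume the lemma for $I_1$ and $I_2$. The formula for the output follows by composing two clippings. Next,

$$\operatorname{up}(t)=c_1^++c_2^++(A_1-t)^++(A_2-\operatorname{out}_1(t))^+.$$

If $L_1=U_1$ and $A_1=B_1$, this is the required formula. Otherwise $\operatorname{out}_1(t)=[t]_{A_1}^{B_1}+W_1$. With $\alpha=A_2-W_1$ we have

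$$(A_1-t)^++\bigl(\alpha-[t]_{A_1}^{B_1}\bigr)^+=(\alpha-B_1)^++\bigl([\alpha]_{A_1}^{B_1}-t\bigr)^+,$$

as one checks for $\alpha\le A_1$, for $A_1\le\alpha\le B_1$ and for $\alpha\ge B_1$. Since $\alpha-B_1=A_2-U_1$, the formula follows. The formula for $\operatorname{down}$ is symmetric. □

In particular, the seven functions do not depend on how the sequence is bracketed. The next lemma is the reason that chains are easy: each clipping in (3.1) changes its case at most twice.

**Lemma 3.2.** *Let $F=[G]_X^Y$ be one of the formulas for $L,U,A,B$ in (3.1). There are $\theta'\le\theta''$ such that on $(-\infty,\theta')$, $[\theta',\theta'')$ and $[\theta'',\infty)$ the function $F$ equals, respectively,*

- *$X,G,Y$ if $F$ is $L$ or $U$;*
- *$Y,G,X$ if $F$ is $A$ or $B$.*

*The numbers $\theta',\theta''$ are thresholds of nondecreasing functions among $\pm(G-X)$ and $\pm(G-Y)$. The functions $U_1-A_2$ and $L_1-B_2$ are also nondecreasing.*

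**Proof.** We claim that

$$W,\quad L,\quad U,\quad W-L,\quad W-U,\quad -A,\quad -B,\quad A+W,\quad B+W$$

are nondecreasing. This holds for one stage. A clipping is a median of three terms, and a median of nondecreasing functions is nondecreasing. For example,

$$W-U=\operatorname{med}\{W_1-U_1,\ W_1+(W_2-L_2),\ W_1+(W_2-U_2)\},$$

$$A+W=\operatorname{med}\{A_2+W_2,\ (A_1+W_1)+W_2,\ (B_1+W_1)+W_2\}.$$

The other cases have the same form, so the claim follows by induction.

Hence $G-X$ and $G-Y$ are nondecreasing for $L$ and $U$; for instance $U_1+W_2-L_2=U_1+(W_2-L_2)$. They are nonincreasing for $A$ and $B$; for instance $A_2-W_1-A_1=A_2-(A_1+W_1)$. Right-continuity gives the stated ranges. The last assertion follows from the claim. □

### 3.2. The optimal value and the optimal variables

A *path* is a sequence $\{j\}=S_0\subset S_1\subset\dots\subset S_m$ in $\mathcal F$, each set a child of the next. Its *top* is $S_m$. The children of $S_i$ other than $S_{i-1}$ are its *side children*.

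Give $S_0$ the stage $(D_j,D_j,D_j)$ and the number $R=\varphi_j(0)$. Give $S_i$, $i\ge1$, the stage $(\sum_CD_C,\ l_{S_i},\ p_{S_i})$ and the number $R=\sum_C\varphi_C(0)$, where both sums are over its side children. For a concatenation put

$$R=R_1+R_2+\int_0^\infty(A_2-U_1)^++\int_{-\infty}^0(L_1-B_2)^+.\tag{3.2}$$

Thus $R$ is the sum of the numbers of the individual stages, plus $\int_0^\infty c^++\int_{-\infty}^0c^-$.

**Lemma 3.3.** *For a whole path with top $S$ we have $D_S=U$ and $\varphi_S(0)=R$.*

**Proof.** The first stage has $A=B=0$. By (3.1) so does the path,and then $L=U$ by Lemma 3.1. On input $0$ the first stage outputs $D_j$ without clipping. By induction, the stage of $S_i$ clips $T_{S_i}$ and outputs $D_{S_i}$. Hence $D_S=U$, and

$$c^+=\sum_{i\ge1}(l_{S_i}-T_{S_i})^+,\qquad c^-=\sum_{i\ge1}(T_{S_i}-p_{S_i})^+.$$

Now apply (2.1) along the path. □

To recover $x_j$, form the following sequence $J$. Its first stage is $(0,l_j,p_j)$. Then, for each $S\supsetneq\{j\}$ in increasing order, comes the stage $(T_S-D_C,\ l_S,\ p_S)$, where $C$ is the child of $S$ containing $j$. Let $H(\lambda)=B_J(\lambda)$ for $\lambda<0$ and $H(\lambda)=A_J(\lambda)$ for $\lambda\ge0$. This function is nonincreasing and right-continuous.

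**Lemma 3.4.** *In a feasible instance, $\xi$ is an optimal value of $x_j$ if and only if*

$$H(\lambda)\le\xi\le H(\lambda-)\quad\text{for }\lambda=a_j+b_j\xi.$$

**Proof.** Fix $x_j=\xi$, omit its cost, and let $\Gamma(\xi)$ be the resulting optimal value. For $\xi\in[l_j,p_j]$, apply Lemma 2.1 with $D_j\equiv\xi$. Only the sets containing $j$ contribute terms that depend on $\xi$. By Lemma 3.1,

$$\Gamma(\xi)=\text{const}+\int_0^\infty(A_J-\xi)^++\int_{-\infty}^0(\xi-B_J)^+.$$

Outside $[l_j,p_j]$ both sides are infinite, because $l_j\le A_J\le B_J\le p_j$. At most one of the integrals is positive, so

$$\Gamma(\xi)=\text{const}+\sup_\lambda\int_0^\lambda(H(\mu)-\xi)\,d\mu.$$

By conjugate duality, $-\lambda\in\partial\Gamma(\xi)$ exactly when $\lambda$ attains this supremum, that is, when $H(\lambda)\le\xi\le H(\lambda-)$. Finally, $\xi$ is optimal exactly when $-(a_j+b_j\xi)\in\partial\Gamma(\xi)$. □

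If $b_j=0$, the answer to Variable$(j)$ is therefore $[H(a_j),H(a_j-)]$. If $b_j>0$, it is $(\theta-a_j)/b_j$, where $\theta$ is the threshold of $(\lambda-a_j)/b_j-H(\lambda)$.

### 3.3. The algorithm

In *(Nested)* all non-singletons lie on one path, and all side children are singletons. Build a balanced binary tree over the stages of this path. Call its nodes *segments*.

Since we need integrals, each of $W,L,U,A,B$ is represented together with a continuous primitive. An *evaluation* at $\lambda$ returns the quadratic polynomial that agrees with the primitive just to the right of $\lambda$. This polynomial also gives the value and slope of the function. Left limits are obtained by breaking ties in comparisons the other way.

Each segment stores three things.

1. A balanced search tree for $W$. For each breakpoint of each summand $D_C$ it holds the change in the polynomial, with one further record at $-\infty$. Subtree sums allow an evaluation, or a change of one record, in $O(\log n)$ time.
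2. For each of $L,U,A,B$, the two thresholds of Lemma 3.2, and one additive constant per range to make the primitive continuous.
3. The number $R$.

To evaluate one of $L,U,A,B$, compare $\lambda$ with its two thresholds. What remains is one function of one half of the segment and, possibly, $W$ of the other half. The evaluation therefore follows a single branch downward and takes $O(\log^2n)$ time. Its tests fall into $O(\log n)$ rounds, because the searches for the terms $W$ can run side by side.

**Procedure Rebuild**$(I)$ {both halves of $I$ are up to date}

*Step 1:* Find the thresholds of Lemma 3.2 by Lemma 2.2.

*Step 2:* Evaluate the adjacent expressions at each finite threshold, and set the additive constants.

*Step 3:* Find the threshold $\theta$ of $U_1-A_2\ge0$. The first integral in (3.2) is infinite if $\theta=+\infty$. Otherwise it is $\int_0^{\max\{\theta,0\}}(A_2-U_1)$.

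*Step 4:* Find the threshold $\theta$ of $L_1-B_2>0$. The second integral is infinite if $\theta=-\infty$. Otherwise it is $\int_{\min\{\theta,0\}}^0(L_1-B_2)$. Set $R$ by (3.2).

By Lemma 2.2 the procedure takes $O(\log^4n)$ time. A segment consisting of one stage needs only its number $R$. We keep that number as a finite sum together with a count of infinite terms.

**Theorem 3.5.** *After $O(n\log^4n)$ preprocessing, (Nested) supports local updates and Variable queries in $O(\log^5n)$ time, and Value queries in $O(1)$ time.*

**Proof.** There are $O(n)$ segments to build. An update changes one stage. In each of the $O(\log n)$ segments containing it, we change $O(1)$ records and call Rebuild, working upward. The optimal value is $R$ at the root, by Lemma 3.3.

Suppose $\{j\}$ is a side child of $S_i$. Then $J$ consists of $(0,l_j,p_j)$, a modified stage for $S_i$, and $O(\log n)$ stored segments. The modified stage has first component $w-D_j+D_{S_{i-1}}$. Here $D_{S_{i-1}}$ is obtained from $O(\log n)$ stored segments by Lemma 3.3. The case $\{j\}=S_0$ needs no modified stage.

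We can thus evaluate $H$ by (3.1) in $O(\log^3n)$ time and $O(\log n)$ rounds. Lemmas 2.2 and 3.4 finish the proof. □

## 4. Two algorithms for *(Tree)*

### 4.1. Local updates

Fix $1\le\tau<n$. Call a set *large* if it has more than $\tau$ elements, and *small* otherwise. Join each non-singleton to a largest child. This partitions $\mathcal F$ into paths. A side child has at most half the elements of its parent, so the sets containing any given set meet $O(\log n)$ paths. Build a tree of segments on each path.

*Mark* $E$, the minimal large sets, and the sets with a large side child. There are $\ell(\tau)$ minimal large sets. Each path with a large top contains exactly one of them, so there are $\ell(\tau)$ such paths. Hence the number $m$ of marked sets is $O(\ell(\tau))$.

A segment is *mixed* if it contains a marked set, and *pure* otherwise. We treat the two kinds differently.

- Pure segments have only small side children. They are stored as in Subsection 3.3 and are kept up to date. For this purpose we keep, for each small side child $C$, the number $\varphi_C(0)$ and the list of the $O(|C|)$ pieces of $D_C$.
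- A marked stage keeps an up-to-date search tree for its small side children, and their contribution to $R$. A large side child is evaluated recursively, as $U$ of its own path.
- A mixed segment with several stages evaluates $W$ as $W_1+W_2$. Its thresholds and constants, and the number $R$ of every mixed segment, are recomputed at each query.

**Theorem 4.1.** *For every laminar family and every $1\le\tau<n$, after $O(n\log^4n)$ preprocessing, (Tree) supports local updates in $O(\tau\log^6n)$ time and queries in $O(\ell(\tau)\log^7n)$ time. In particular, $O(h\log^7n)$ time per operation suffices.*

**Proof.** *Listing a response.* A path with a small top $C$ is entirely pure. The breakpoints of $D_C$ are among the keys in the search tree of its root segment and the thresholds of its segments. There are $O(|C|)$ of these. We evaluate at each and discard those where nothing changes. This lists $D_C$ in $O(|C|\log^2n)$ time. Replacing its records in the search trees above it takes the same time. The sizes of all tops sum to $O(n\log n)$, and there are $O(n)$ segments, which gives the preprocessing bound.

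*Updates.* Start at the path of the changed set and rebuild the pure segments containing its stage. If the top is small, list its response, replace its records, and continue on the next path up. Stop after treating a path with a large top, since all further affected segments are mixed. The sizes of successive tops at least double, so listing costs $O(\tau\log^2n)$ in all. There are $O(\log^2n)$ calls of Rebuild, which cost $O(\log^6n)$.

*Evaluation.* For a mixed segment $I$, let $m_I$ count the marked sets that belong to $I$ or lie inside side children of its sets. An evaluation in $I$ visits each segment at most once. It visits $O(m_I\log n)$ mixed segments, and hence calls on $O(m_I\log n)$ pure ones.

On each path, at most one of these calls asks for $L,U,A$ or $B$, at cost $O(\log^2n)$. The others ask for $W$, at cost $O(\log n)$. Every path visited contains a marked set. So the evaluation takes $O(m_I\log^2n)$ time. Its recursion depth, and therefore its number of rounds, is $O(\log^2n)$.

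*Queries.* Rebuild all mixed segments, lower paths first and upward within each path. By Lemma 2.2, segment $I$ costs $O(m_I\log^5n)$. A marked set is counted in $O(\log n)$ segments on each of $O(\log n)$ paths, so $\sum_Im_I=O(m\log^2n)$. The total is $O(m\log^7n)$, and the optimal value is then available.

For Variable$(j)$, split $J$ on each path that it meets, as in Theorem 3.5. An evaluation of $H$ then involves $O(\log^2n)$ segments. Those taken from any one path are disjoint. The evaluation therefore takes $O(m\log^4n)$ time and $O(\log^2n)$ rounds. Lemma 2.2 again gives $O(m\log^7n)$.

For the last assertion take $\tau=h+1$, so that $\ell(\tau)\le h$. □

**Remark 4.2.** Suppose $b_j\in\{0,1\}$, the other data are integers of $O(\log n)$ bits, and only Variable queries occur. Then primitives and the numbers $R$ can be omitted. Every affine piece has integer coefficients of $O(\log n)$ bits, and every finite threshold is a ratio of two such integers. The bounds of Theorem 4.1 then hold on a word RAM.

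### 4.2. Tariff updates

A tariff on $S$ translates the responses of all variables in $S$. We handle this with further marks, which cut $\mathcal F$ into parts that can be translated as a whole.

**Theorem 4.3.** *For every laminar family and every $1\le\tau<n$, after $O(n\log^4n)$ preprocessing, (Tree) supports local and tariff updates in $O(\tau\log^6n)$ time and queries in $O(\ell^+(\tau)\log^7n)$ time. In particular, $O(h^+\log^7n)$ time per operation suffices.*

**Proof.** Scan $\mathcal F$ upward. *Select* a set if more than $\tau$ of its elements lie outside its previously selected subsets. At most $\ell^+(\tau)$ sets are selected, and all are large. Mark them in addition to the sets already marked. Now $m=O(\ell^+(\tau))$.

Each marked set holds a *pending charge*. Its *offset* is the sum of the pending charges of the marked sets containing it, itself included. The true linear coefficient of $x_j$, with tariffs, is kept as a stored coefficient plus the offset of the smallest marked set containing $j$. Pure segments and search trees use the stored coefficients.

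Suppose $e_S$ changes by $\delta$. There are three cases.

- If $S$ is marked, add $\delta$ to its pending charge.
- If $S$ is small, add $\delta$ to the stored coefficients of its elements.
- If $S$ is large and unmarked, let $S'$ be the highest marked set below $S$ on its path. It exists because the lowest large set of the path is marked. Add $\delta$ to the pending charge of $S'$ and to the stored coefficients in $S\setminus S'$.

In the third case, $S\setminus S'$ is a union of small side children and so meets no selected subset of $S$. Since $S$ was not selected, $|S\setminus S'|\le\tau$. Every tariff update is thus a change of at most one pending charge and at most $\tau$ local updates.

At a query, first compute all offsets in $O(m)$ time. Small sets contain no marked set. Hence all variables that enter one pure segment have the same offset $o$. The same holds for the search tree of one marked stage.

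The true functions of a pure segment are its stored functions evaluated at $\lambda-o$. For the true value of $R$, the reference price $0$ must be moved to $-o$. By Lemma 2.1 and the identity $W+c^+-c^-=L-A$, this value is

$$R+\int_{-o}^0(L-A),$$

computed from the stored functions. For the small side children of a marked stage, the integrand is the sum of their responses.

The mixed segments are now rebuilt with true values, and the query proceeds as in Theorem 4.1. For the last assertion take $\tau=h^++1$. □

## 5. An algorithm for *(Network)* of small treewidth

Let $V$ be the node set and put $d_j(\lambda)=[(\lambda-a_j)/b_j]_0^{u_j}$. For $s\in X\subseteq V$ define

$$F_\lambda(X)=\sum_{u\in X,\,v\notin X}c_{uv}+\sum_{j\in X\cap T}d_j(\lambda),\qquad \kappa(\lambda)=\min_XF_\lambda(X).$$

Let $X_\lambda$ be the unique minimal minimizer. Cut capacity is submodular and the $d_j$ are nondecreasing. Hence, for $\lambda<\mu$,

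$$F_\lambda(X\cup Y)+F_\mu(X\cap Y)\le F_\mu(X)+F_\lambda(Y).\tag{5.1}$$

In particular $X_\mu\subseteq X_\lambda$. The following link with parametric cuts is well known [7, 12, 13]. We prove it in the form we need.

**Lemma 5.1.** *The optimal value is $-\int_{-\infty}^0\kappa$. The optimal solution is $x_j=d_j(y_j)$, where $y_v=\sup\{\lambda<0:v\in X_\lambda\}$ and $d_j(-\infty)=0$.*

**Proof.** Dualize flow conservation, with $y_s=0$. The optimal value is $-\min_y\Phi(y)$, where

$$\Phi(y)=\sum_{j\in T}\int_{-\infty}^{y_j}d_j+\sum_{(u,v)}c_{uv}(y_u-y_v)^+=\int_{-\infty}^\infty F_\lambda(\{v:y_v>\lambda\})\,d\lambda.$$

Here $F_\lambda$ is extended to all sets by the same formula. It follows that $\Phi(y)\ge\int_{-\infty}^0\kappa$.

Choose $\lambda_0<0$ below all $a_j$, and raise the stated $y_v$ to at least $\lambda_0$. With finitely many exceptions, the level sets are then $V$ below $\lambda_0$, $X_\lambda$ on $(\lambda_0,0)$, and $\emptyset$ above $0$. So equality holds. The Lagrangian has the unique minimizer $x_j=d_j(y_j)$, and raising $y_j$ to $\lambda_0$ does not change it. □

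**Theorem 5.2.** *Suppose all $b_j>0$ and a tree decomposition of width $k\ge1$ of the underlying graph is given. For every $1\le\tau\le N$, after $2^{O(k)}N\log N$ preprocessing, (Network) supports updates in $2^{O(k)}\tau\log N$ time and queries in $2^{O(k)}(N/\tau)\log^5N$ time.*

**Proof.** By [2], in $2^{O(k)}N$ time we can pass to a binary decomposition of width $3k+2$ and depth $O(\log N)$. Assign each term of $F_\lambda$ to a bag containing its nodes. Minimize over each node $v\ne s$ at its highest bag.

This writes $\kappa$ as an expression tree of size $O(kN)$ and depth $O(k^2\log N)$. Its leaves are the terms. Each inner *gate* either adds two subexpressions or minimizes over one indicator $[v\in X]$. A gate $t$ has $O(k)$ free indicators. For an assignment $\beta$ of these, let $K_t(\beta,\lambda)$ be its value.

Consider a minimizing gate with child $t'$. Apply (5.1) to the terms below the gate, with $X$ optimal for $v=1$ at $\mu$ and $Y$ optimal for $v=0$ at $\lambda$. It shows that

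$$K_{t'}(\beta,v=1,\lambda)-K_{t'}(\beta,v=0,\lambda)$$

is nondecreasing in $\lambda$. So for each $\beta$ there is one threshold, below which $v=1$ is strictly better and from which on $v=0$ is optimal. Making these choices from the root downward produces $X_\lambda$. Indeed, given agreement with $X_\lambda$ on the free indicators, $v=0$ is optimal exactly when $v\notin X_\lambda$.

Call a gate *small* if its subtree has at most $\tau$ gates and leaves. For a small gate, keep all thresholds and explicit lists of the pieces of its functions and their primitives. Each breakpoint comes from a sink or from a threshold in the subtree. The lists are therefore obtained by merging those of the children, in time $2^{O(k)}$ times the size of the subtree. An update repeats this at the small ancestors of one leaf. This gives the bounds for preprocessing and updates.

At a query, compute the thresholds and integration constants of the large gates, working upward. Let $m_t$ be the number of large gates in the subtree of $t$. An evaluation at $t$ visits each of them once and searches $O(m_t)$ explicit lists. It takes $2^{O(k)}m_t\log N$ time.

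All $2^{O(k)}m_t$ stored thresholds of large descendants can be tested in one round. The list searches take $O(k+\log N)$ further rounds. By Lemma 2.2, gate $t$ costs $2^{O(k)}m_t\log^3N$.

Each level of the expression tree has $O(kN/\tau)$ large gates, and each is counted once per ancestor. So $\sum_tm_t\le k^{O(1)}(N/\tau)\log^2N$, which gives the stated time.

The primitive at the root now yields the optimal value. Whether $j\in X_\lambda$ is decided by the $2^{O(k)}\log N$ thresholds on the way from the root to the gate that minimizes over $j$. A binary search among them gives $y_j$, and Lemma 5.1 gives $x_j$. □

## 6. Lower bounds

### 6.1. An unconditional bound with tariffs

**Theorem 6.1.** *Let $\mathcal F$ be any laminar family, and suppose $r=\ell^+(\tau)\ge2$. There are an instance of (Tree) and an infinite sequence of rounds with the following properties.*

(i) *Each round has $r$ tariff updates, at most $2\tau$ local updates and at most $2\tau$ queries. The queries may be taken all of type Value or all of type Variable.*

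(ii) *In the arithmetic model, after any finite preprocessing, every correctly answered round takes $\Omega(r\tau)$ time.*

*Hence, if $\tau\le r$, then $t_u=\Omega(\tau)$ or $t_q=\Omega(\ell^+(\tau))$. In particular, the amortized time per operation is $\Omega(h^+)$.*

**Proof.** Choose sets $S_1,\dots,S_r$, each with $\tau$ private variables $x_{i1},\dots,x_{i\tau}$. Fix all other variables at zero. Give $x_{ik}$ the range $[0,8\tau]$ and the coefficients $a_{ik}=-4k$ and $b_{ik}=1/M_{ik}$. Take $M_{1k}=1$, and take the other $(r-1)\tau$ numbers $M_{ik}\in(1,2)$ algebraically independent over $\mathbb Q$. Give all non-singletons redundant integer bounds. The bound $p_E$ will be changed below.

Each round uses fresh numbers $\delta_1,\dots,\delta_r\in(0,1)$. They are algebraically independent over the field $K$ generated by the $M_{ik}$ and the numbers of earlier rounds. Set $e_{S_i}=\delta_i-\delta_{i'}$, where $S_{i'}$ is the smallest chosen set properly containing $S_i$. If there is none, set $e_{S_i}=\delta_i$. The private variables of $S_i$ then carry the total tariff $\delta_i$.

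At a price $\lambda\in(-4k+1,-4k+4)$, the response of $x_{ik'}$ is $M_{ik'}(\lambda+4k'-\delta_i)$ for $k'\ge k$, and zero for $k'<k$. For $k=1,\dots,\tau$, set $p_E$ to a rational number $B_k$ for which the total response equals $B_k$ at some $\lambda_k$ in this interval. Since $\lambda_k<0$, these responses form the optimal solution. With $Q_{ik}=\sum_{k'\ge k}M_{ik'}$ we have

$$\lambda_k=\frac{B_k-4\sum_i\sum_{k'\ge k}k'M_{ik'}+\sum_iQ_{ik}\delta_i}{\sum_iQ_{ik}}.\tag{6.1}$$

One Variable query returns $x_{1\tau}=\lambda_k+4\tau-\delta_1$. Alternatively, the optimal value is quadratic in $p_E$ near $B_k$, with derivative $\lambda_k$ at $B_k$. Two Value queries at $B_k\pm\eta$, for a small rational $\eta$, then determine $\lambda_k$.

At the start of the round, all memory contents lie in $K$. Let $K_0\subseteq K$ be the field generated by those initial contents that are read during the round. Every number computed in the round lies in $K_0(\delta)$, since floors and random bits contribute only integers. So $\lambda_k\in K_0(\delta)$.

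By (6.1), $\lambda_k$ is also a polynomial in $K[\delta]$. We claim that its coefficients lie in $K_0$. Write $\lambda_kG=F$ with $F,G\in K_0[\delta]$ and $G\ne0$. Apply a $K_0$-linear projection $\pi:K\to K_0$ to all coefficients. This gives $\pi(\lambda_k)G=F$, and so $\pi(\lambda_k)=\lambda_k$.

Thus $Q_{ik}/Q_{1k}\in K_0$. Since $Q_{1k}$ is an integer, $K_0$ contains every $Q_{ik}$, and therefore every $M_{ik}$. Its transcendence degree is at least $(r-1)\tau$, so at least that many cells were read.

Over many rounds this gives $(r+\tau)t_u+\tau t_q=\Omega(r\tau)$, which implies the trade-off. For the last claim take $\tau=h^+$; it is trivial when $h^+=1$. □

So for every laminar family, the trade-off in Theorem 4.3 is optimal within logarithmic factors throughout the range $\tau\le h^+$.

### 6.2. Local updates

In the OMv problem one receives a Boolean $m\times m$ matrix, and then $m$ Boolean vectors one at a time. Each product must be returned before the next vector arrives. The OMv conjecture [9] states that, for every $\varepsilon>0$, this cannot be done in $O(m^{3-\varepsilon})$ time on a word RAM.

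**Theorem 6.2.** *Let $\mathcal F$ be a laminar family with $\ell=\ell(\tau)\ge\max\{\tau,2\}$. Suppose an algorithm for $\mathcal F$ supports changes of single coefficients $a_j$ and one of the two types of query, with preprocessing time $P$ and amortized times $t_u,t_q$. Then, given $\mathcal F$, OMv of any order $m\ge\ell$ can be solved in time*

$$O\bigl(m^2P+m^3(t_u/\tau+t_q/\ell)\bigr).$$

*The instances used have $b_j=1$, $l_S=0$ and integer data of size $O(n^2)$.*

**Proof.** We first handle a Boolean matrix $M$ with $\ell-1$ rows and $\tau$ columns. Let $S_1,\dots,S_\ell$ be disjoint sets with more than $\tau$ elements each, and put $Q=3n$.

For $i<\ell$, the set $S_i$ has bound $\tau$. It contains variables $x_{ik}\in[0,M_{ik}]$ with $a_{ik}=-kQ$, for $1\le k\le\tau$, and a switch $w_i\in[0,\tau]$. The switch is *on* if its linear coefficient is $0$, and *off* if it is $-(\tau+2)Q$.

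The set $S_\ell$ contains a probe $z\in[0,n]$. All other variables are fixed at zero. All other non-singletons, including $E$, have bound $n$.

Given $v\in\{0,1\}^{\ell-1}$, turn switch $i$ on exactly when $v_i=1$. Let $a_z$ be $-kQ+2$ or $-kQ+3$. We claim that the optimum is as follows.

- If $v_i=0$, then $w_i=\tau$ and all $x_{ik'}$ vanish.
- If $v_i=1$, then $w_i=0$, and $x_{ik'}$ equals $M_{ik'}$ for $k'\ge k$ and zero for $k'<k$.
- The probe takes the remaining supply:

$$z=n-\tau\,|\{i:v_i=0\}|-\sum_iv_i\sum_{k'\ge k}M_{ik'}.$$

To check the Kuhn–Tucker conditions, use the price $a_z+z\in(-kQ+1,-(k-1)Q)$ at $E$. Use the lower price $-(\tau+1)Q$ inside each $S_i$ that is off.

The probe is obtained by one Variable query. It is also the difference of the optimal values for the two choices of $a_z$. Successive differences over $k$ give $v^{\mathsf T}M$. Thus one product costs $O(\ell)$ updates and $O(\tau)$ queries.

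Now cover an $m\times m$ matrix by $O(m^2/(\ell\tau))$ such blocks, with a copy of the data structure for each. The $m$ products take time $O\bigl(m\cdot\frac{m^2}{\ell\tau}(\ell t_u+\tau t_q)\bigr)$ after preprocessing. □

**Corollary 6.3.** *Assume the OMv conjecture, and fix $\delta,\varepsilon>0$. Let families $\mathcal F_n$ and parameters $\tau$ with $n^\delta\le\tau\le\ell(\tau)$ be constructible in polynomial time for all large $n$. Then no word RAM algorithm with polynomial preprocessing achieves both $t_u=O(\tau^{1-\varepsilon})$ and $t_q=O(\ell(\tau)^{1-\varepsilon})$ for local updates on these families.*

**Proof.** If $P=O(n^c)$ with $c\ge1$, take $n=\lceil m^{1/(c+1)}\rceil$ in Theorem 6.2. This solves OMv in time $O(m^{3-\gamma})$, with $\gamma=\min\{1,\delta\varepsilon\}/(c+1)$. □

Taking $\tau=h$ excludes $O(h^{1-\varepsilon})$ time per operation. By Remark 4.2, Theorem 4.1 nearly attains this bound for Variable queries on the same instances and the same machine.

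A *(GUB)* instance with about $\sqrt n$ groups of equal size has $h=\Theta(\sqrt n)$. It is also a *(Network)* instance of treewidth one. The exponent $1/2$ given by Theorem 5.2 is therefore optimal under OMv.

### 6.3. Networks of logarithmic treewidth

The OV conjecture states that for every $\varepsilon>0$ there is a $c$ with the following property. No $O(m^{2-\varepsilon})$ word RAM algorithm decides whether two lists of $m$ vectors in $\{0,1\}^d$, $d=c\log m$, contain an orthogonal pair. It follows from the strong exponential time hypothesis [22]. The next reduction adapts those for dynamic reachability and maximum flow [1, 4].

**Theorem 6.4.** *Assume the OV conjecture. For all $\gamma\ge1$ and $0<\varepsilon<1$ there is a $C$ such that (Network) with treewidth at most $C\log N$ has no word RAM algorithm with $O(N^\gamma)$ preprocessing and $O(N^{1-\varepsilon})$ amortized time per operation. This holds for either type of query, with $b_j=1$, polynomially bounded integer data, and updates of the $a_j$ only.*

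**Proof.** Take $n$ vectors of the first list, and put $B=n(d+1)+1$. Join $s$ to a hub by an arc of capacity $B$. Join the hub to $d$ coordinate nodes by arcs of capacity $n$. Join coordinate $i$, by unit arcs, to the nodes of the vectors that have a 1 in position $i$. The treewidth is at most $d+1$.

All nodes but $s$ are sinks. The hub has $(a,u)=(-B-1,B)$. A vector node has $(a,u)=(-B-3,1)$. A coordinate has $u=n$, and it has $a=0$ when *on* and $a=-B-n-4$ when *off*.

Given a vector of the second list, switch on its support. Let $\nu$ be the number of stored vectors not orthogonal to it. In the optimum each off coordinate takes $n$ units, each of those $\nu$ vectors takes one unit, and the hub takes the rest, $z$. This is certified by the price $z-B-1$ at the hub, the on coordinates and those $\nu$ vectors, and the price $-B-\frac72$ at the other sinks.

So $\nu$ can be read from $z$. It can also be read from the optimal value, which strictly decreases with $\nu$ for a given number of off coordinates.

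Split the first list into groups of size $n=\lceil m^{1/(\gamma+1)}\rceil$. The assumed algorithm then solves OV in time $O(m^{2-\varepsilon/(\gamma+1)}\log m)$. The exponent does not depend on $c$, so a large enough $C$ contradicts the conjecture. □

### 6.4. Integer variables

Consider integer *(SRA)* in the form

$$\min\Bigl\{\sum_j\bigl(a_jx_j+\tfrac12b_jx_j^2\bigr)\ :\ x(E)=B,\ x\in\mathbb Z^n_{\ge0}\Bigr\}.$$

For continuous variables and $b_j>0$, a new $B$ is handled in $O(\log n)$ time, by binary search on the sorted $a_j$ with prefix sums. The integer problem can be solved afresh in $O(n)$ time using the floor operation [13]. The next theorem shows that nothing better is possible.

**Theorem 6.5.** *For every $n$ there is a strictly convex integer instance with the following property. In the arithmetic model with floor, start from any memory state with finitely many nonzero cells. Then for all but finitely many positive integers $B$, computing the optimal value for budget $B$ requires reading at least $n$ cells.*

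**Proof.** Let $1/b_j$ be the square root of the $j$th prime. These numbers are linearly independent over $\mathbb Q$. Let the $a_j$ be algebraically independent over $K=\mathbb Q(b_1,\dots,b_n)$. Fix an optimal solution $x(B)$ for each $B$.

Moving one unit from $j$ to $i$ cannot improve $x=x(B)$. So whenever $x_j>0$,

$$a_j+b_j(x_j-\tfrac12)\le a_i+b_i(x_i+\tfrac12).$$

The differences $b_jx_j-b_ix_i$ are therefore bounded independently of $B$. Hence $x(B)/B$ converges to a positive multiple of $(1/b_1,\dots,1/b_n)$. This limit lies in no rational hyperplane through the origin. So the vectors $x(B)$, for any infinite set of budgets, span $\mathbb Q^n$.

Suppose infinitely many budgets are answered by reading fewer than $n$ cells. Then infinitely many of them read the same set of nonzero cells. Let $K_0$ be the field generated over $K$ by the contents of these cells. The corresponding optimal values lie in $K_0$, and hence so do the numbers $\sum_ja_jx_j(B)$. Choosing $n$ linearly independent vectors $x(B)$ shows that all $a_j$ lie in $K_0$. But $K_0$ has transcendence degree less than $n$ over $K$, a contradiction. □

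The theorem applies again after each operation. The amortized cost of a deterministic algorithm is therefore $\Omega(n)$ as well.

## 7. Concluding remarks

For continuous quadratic allocation over a fixed laminar family, with local and tariff updates, the arithmetic cost of reoptimization is $h^+$ up to logarithmic factors. Without tariff updates our upper bound depends on $h$, and the lower bound is conditional. The proof of Theorem 6.1 does not carry over to that case, because it relies on one update translating the responses of many variables. An unconditional polynomial bound for local updates remains open.

We have not treated changes to the family itself, nor quadratic costs on the sums $x(S)$. Such costs destroy the clipping form of Lemma 3.1. We also do not know whether planar *(Network)* instances can be reoptimized in sublinear time.
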